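\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bN}{\overline{N}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bM}{\overline{M}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\tL}{\widetilde{\Lambda}}

\title{\bf Direct and Indirect Effects with Semi-Competing Risks: A Proof by the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With semi-competing risks, a treatment can change mortality directly or by way of a non-terminal event. Deng, Wang and Zhou separated the two effects by holding the hazard of the non-terminal event fixed. They identified the resulting counterfactual cumulative incidence and derived the limit law of its plug-in estimator. We give a simpler proof, in which both conclusions come from one deterministic identity obtained by using the product rule twice. The proof needs no product integral, functional delta method or preliminary consistency argument. It gives weak convergence of the estimated incidence and effect curves whenever the asymptotic variance is finite, even though one risk set is initially empty. The companion theorem, which holds the prevalence fixed, follows from the same estimates. \par
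{\bf Keywords:} Causal inference; Duhamel equation; Illness--death model; Martingale; Mediation.
\end{abstract}

\section{Introduction}

A patient may die with or without first falling ill, and death ends the possibility of illness. Data of this kind are called semi-competing risks data (Fine et al., 2001). Mediation analysis asks how much of a treatment's effect on death passes through illness. Huang (2021) answered by holding fixed the prevalence of illness among survivors. Deng, Wang and Zhou (2023), hereafter DWZ, proposed to hold fixed the hazard of illness. Their main result, Theorem 2 together with their Appendix B, identifies the counterfactual cumulative incidence of death and gives Gaussian limits for the estimated incidence and effects. The same functional appears for separable effects (Deng, Wang, Zhan and Zhou, 2023; Breum et al., 2024) and for stochastic interventions (Deng et al., 2026).

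The proof of DWZ consists of two separate calculations. For identification, they split deaths by pathway and condition on the time of illness. For the limit law, they expand the nested exponentials in the estimator, interchange double integrals and regroup the terms. The order of the remainder is stated without a bound. The general alternative is to write the estimator through a matrix product integral and use its martingale theory or its compact differentiability (Aalen and Johansen, 1978; Gill and Johansen, 1990). The origin needs extra care here. Nobody is ill at time zero, and the usual asymptotic variance of the estimated hazard of death after illness can be infinite, even with constant hazards. Mao (2026) recently linearized the Aalen--Johansen estimator without a lower bound on the risk sets, using a weighting identity, uniform consistency, continuity of product integration and a Donsker class. That identity concerns hazards estimated from one sample, whereas mediation combines hazards from two arms.

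In this article, one calculation serves both purposes. We write the error of an arbitrary candidate for the state probabilities as a fixed linear transform of its residuals in the three transitions (Lemma \ref{id}). The true counterfactual law has zero residuals, which proves identification. The residuals of the estimator are asymptotically martingales, which proves the limit law. The identity is the classical Duhamel equation (Aalen and Johansen, 1978; Gill and Johansen, 1990), written in scalar coordinates and proved directly. Our contribution is to reduce the whole theorem to this identity, a binomial moment estimate (Lemma \ref{na}) and a single stopping time (Appendix \ref{main}). Assumptions and theorems are numbered as in DWZ.

\section{Framework and notations}

Let $Z\in\{0,1\}$ be the treatment, $C$ the censoring time and $t^*$ the end of the study. Let $\widetilde N_1(t;z_1)$ indicate illness by time $t$ under treatment $z_1$, and let $d\widetilde N_2(t;z_2,j)$ be the potential increment of the death process under treatment $z_2$ and illness status $j$. In \emph{world} $(z_1,z_2)$, the death process has increments $d\widetilde N_2(t;z_2,\widetilde N_1(t^-;z_1))$. Write $F(t;z_1,z_2)$ for the probability of death by time $t$ in that world. The natural direct and indirect effects are
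\[
\Delta_{\rm DE}(t)=F(t;0,1)-F(t;0,0),\qquad \Delta_{\rm IE}(t)=F(t;1,1)-F(t;0,1).
\]

A living individual is in state 0 before illness and in state 1 afterwards. Everyone starts in state 0. The three transitions are labelled $n=*$ (illness), $n=0$ (death from state 0) and $n=1$ (death from state 1). The hazard of a transition is the probability of making it in $dt$, divided by the probability of occupying its state of origin at $t^-$. It is set to zero where the latter probability vanishes.

\begin{assumption}[Markovness]
In each world, the hazard of death at $t$ given the state at $t^-$ is unchanged by also conditioning on the state at $s^-$, for any $s<t$.
\end{assumption}
\begin{assumption}[Causal consistency]
The factual uncensored path is the path in world $(Z,Z)$.
\end{assumption}
\begin{assumption}[Ignorability]
The potential processes are independent of $Z$.
\end{assumption}
\begin{assumption}[Random censoring]
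Given $Z=z$, the path in world $(z,z)$ is independent of $C$.
\end{assumption}
\begin{assumption}[Positivity]
(i) If state $j\in\{0,1\}$ has positive probability at $t$ in some world, then being factually in state $j$ at $t$ with $Z=z$ has positive probability for both $z$. (ii) $P(C>t^*\mid Z)>0$.
\end{assumption}
\begin{assumption}[Sequential ignorability, part 1]
Given $Z=z_2$, the two hazards of death in world $(z_1,z_2)$ equal the factual ones.
\end{assumption}

\begin{remark}
DWZ introduce Assumption 6 in their framework and use it in their proofs, but leave it out of the lists in their theorem statements. It cannot be dispensed with; see Appendix \ref{ex}.
\end{remark}

We work on an interval $[0,\tau]$, $\tau\le t^*$, on which the cumulative hazards are finite. As in Appendix B of DWZ, cumulative hazards are continuous, and illness and death are almost surely not simultaneous. We write $\|f\|_t=\sup_{s\le t}|f(s)|$ and $\|f\|=\|f\|_\tau$. For a vector, $|\cdot|$ is the maximum norm.

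The data come from $m$ independent and identically distributed individuals. In arm $z$, let $\bN_n(t;z)$ count the observed transitions of type $n$ by time $t$, and let $\bY_n(t;z)$ count those at risk for that transition just before $t$. Thus $\bY_*=\bY_0$, and $\bY_n(t;z)$ is binomial with size $m$ and a success probability that we call $y_n(t;z)$. Let $\Lambda_n(t;z)$ be the factual cumulative hazard given $Z=z$. Finiteness of the hazards and Assumptions 4--5 give $y_0(t;z)\ge y_0(\tau;z)>0$. In contrast, $y_1(0;z)=0$.

\section{Natural direct and indirect effects}

Fix a world $(z_1,z_2)$. When the arm is omitted from a hazard or an observed process, it is $z_1$ for the index $*$ and $z_2$ for the indices $0$ and $1$. The same convention applies to $y_n$.

\subsection{Identification and estimation of the hazards}

By Assumptions 2, 4 and 5, censoring multiplies the numerator and denominator of a factual hazard by the same positive factor $P(C\ge t\mid Z=z)$. Hence $d\Lambda_n=dE(\bN_n)/E(\bY_n)$ is identified, and $y_n>0$ almost everywhere with respect to $d\Lambda_n$. The Nelson--Aalen estimator is $d\hL_n=d\bN_n/\bY_n$, with $0/0=0$.

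Let $Q_n(t)$ be the probability that transition $n$ has occurred by time $t$ in world $(z_1,z_2)$. The probabilities of occupying the states of origin are
\begin{equation}\label{balance}
q_*=q_0=1-Q_*-Q_0,\qquad q_1=Q_*-Q_1.
\end{equation}
By Assumption 3, these quantities are unchanged by conditioning on $Z$. Assumption 6, whose factual hazards are defined wherever needed by Assumption 5, therefore reads
\begin{equation}\label{death}
dQ_0=q_0\,d\Lambda_0,\qquad dQ_1=q_1\,d\Lambda_1.
\end{equation}

Assumption 1 enters only in estimation. In state 0 there is just one possible past. In state 1 the past is the illness time $T_1$, and the events $\{T_1<s\}$ generate its $\sigma$-field. So Assumption 1 makes $\Lambda_n$ the hazard given the full history. With random censoring, the six processes $\bM_n(\cdot\,;z)=\bN_n-\int\bY_n\,d\Lambda_n$ are then orthogonal square-integrable martingales for the observed history, with predictable variations $\int\bY_n\,d\Lambda_n$ (Andersen et al., 1993, Sections II.4 and III.2). Put
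\[
dG_n(t;z)=\frac{d\bM_n(t;z)}{\sqrt m\,y_n(t;z)}.
\]
The following lemma concerns one hazard at a time and is proved in Appendix \ref{pna}.

\begin{lemma}\label{na}
Suppose Assumptions 1--5 hold, and omit the indices $n,z$. Let $\theta$ be a function of $\bY$ that vanishes when $\bY=0$ and otherwise lies between $1/(\bY+1)$ and $1/\bY$. Put $dD=\theta\,d\bN-d\Lambda$.
\begin{enumerate}
\item[(a)] There are constants $\varepsilon_m\to0$ such that $E\|\int_0^\cdot h\,dD\|\le\varepsilon_m$ for every predictable $h$ with $|h|\le1$.
\item[(b)] If $h$ is deterministic and $\int_0^\tau (h^2/y)\,d\Lambda<\infty$, then $E\|\sqrt m\int_0^\cdot h\,dD-\int_0^\cdot h\,dG\|\to0$.
\item[(c)] Finitely many processes $\int_0^\cdot h\,dG$ as in (b) converge jointly to continuous centred Gaussian martingales with variances $\int_0^\cdot(h^2/y)\,d\Lambda$. The limits for different pairs $(n,z)$ are independent.
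\end{enumerate}
\end{lemma}

\subsection{Decomposition 1: Controlling the prevalence}

\begin{assumption}[Sequential ignorability, part 2: prevalence]
Given $Z=z_1$, the proportion of survivors who are ill at each time is the same in world $(z_1,z_2)$ as it is factually.
\end{assumption}

With every risk set in the next display taken from arm $z_1$, define for $j=0,1$
\[
w_j=\frac{y_j}{y_0+y_1},\qquad \widehat w_j=\frac{\bY_j}{\bY_0+\bY_1},\qquad X=\frac{w_0\bY_1-w_1\bY_0}{\sqrt m\,(y_0+y_1)}.
\]
Let $L=\sum_{j}\int_0^\cdot w_j\,d\Lambda_j$, $\widehat L=\sum_{j}\int_0^\cdot\widehat w_j\,d\hL_j$ and $\widehat F_{\rm prev}=1-e^{-\widehat L}$.

\begin{theorem}\label{prev}
Under Assumptions 2--7, $F=1-e^{-L}$. If also Assumption 1 holds and $\int_0^\tau w_1(s)^2\,d\Lambda_1(s;z_2)/y_1(s;z_2)<\infty$, then uniformly in $t\le\tau$,
\begin{equation}\label{linprev}
\sqrt m\,(\widehat F_{\rm prev}-F)(t)=e^{-L(t)}\Big\{\sum_{j=0,1}\int_0^t w_j\,dG_j+\int_0^t X\,d(\Lambda_1-\Lambda_0)\Big\}+o_p(1).
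\end{equation}
These processes converge to centred Gaussian processes, jointly over the worlds satisfying the integrability condition. The same therefore holds for their contrasts.
\end{theorem}

\subsection{Decomposition 2: Controlling the hazard}

\begin{assumption}[Sequential ignorability, part 2: hazard]
Given $Z=z_1$, the hazard of illness in world $(z_1,z_2)$ equals the factual one.
\end{assumption}

Define the identified functions
\[
p_*=p_0=e^{-\Lambda_*-\Lambda_0},\qquad p_1(t)=\int_0^t e^{\Lambda_1(s)-\Lambda_1(t)}p_0(s)\,d\Lambda_*(s),\qquad S=p_0+p_1.
\]
With $\widehat p_0=e^{-\hL_*-\hL_0}$, let $\widehat F_{\rm haz}(t)$ be either of the two expressions given by DWZ for their estimator:
\begin{equation}\label{est}
\begin{gathered}
\int_0^t\widehat p_0(s^-)\,d\hL_0(s)+\int_0^t\widehat p_0(s^-)\{1-e^{\hL_1(s)-\hL_1(t)}\}\,d\hL_*(s),\\
1-\widehat p_0(t)-\int_0^t\widehat p_0(s^-)e^{\hL_1(s)-\hL_1(t)}\,d\hL_*(s).
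\end{gathered}
\end{equation}
They differ slightly in finite samples, and the proof covers both.

\begin{theorem}\label{haz}
Under Assumptions 2--6 and 8,
\begin{equation}\label{formula}
F(t)=1-S(t)=\int_0^t p_0\,d\Lambda_0+\int_0^t p_0(s)\{1-e^{\Lambda_1(s)-\Lambda_1(t)}\}\,d\Lambda_*(s).
\end{equation}
Suppose also that Assumption 1 holds and
\begin{equation}\label{finite}
\int_0^\tau (p_1^2/y_1)\,d\Lambda_1<\infty.
\end{equation}
Then uniformly in $t\le\tau$,
\begin{equation}\label{lin}
\sqrt m\,(\widehat F_{\rm haz}-F)(t)=\sum_{n=*,0,1}\int_0^t H_n(s,t)\,dG_n(s)+o_p(1),
\end{equation}
where
\begin{gather*}
H_*(s,t)=S(t)-S(s)e^{\Lambda_1(s)-\Lambda_1(t)},\\
H_1(s,t)=p_1(s)e^{\Lambda_1(s)-\Lambda_1(t)},\qquad H_0(s,t)=S(t)-H_1(s,t).
\end{gather*}
Jointly over the worlds satisfying \eqref{finite}, these processes converge weakly to continuous centred Gaussian processes with variances
\begin{equation}\label{var}
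\sigma^2_{\rm haz}(t)=\sum_{n=*,0,1}\int_0^t H_n(s,t)^2\,\frac{d\Lambda_n(s)}{y_n(s)}.
\end{equation}
If \eqref{finite} holds in world $(0,1)$, the processes $\sqrt m(\widehat\Delta_{\rm DE}-\Delta_{\rm DE})$ and $\sqrt m(\widehat\Delta_{\rm IE}-\Delta_{\rm IE})$ for the plug-in contrasts have centred Gaussian limits, with variances \eqref{de} and \eqref{ie} below.
\end{theorem}

\begin{remark}
In the notation of DWZ, $p_1=F_*-F_1$, so \eqref{var} is their variance. Condition \eqref{finite} says exactly that this variance is finite at $\tau$, which their normal limit presupposes. It is automatic when $z_1=z_2=z$, because then $y_1(s)=P(Z=z,C\ge s)\,p_1(s)$.
\end{remark}

Both parts of Theorem \ref{haz} follow from the next identity, which involves no probability.

\begin{lemma}\label{id}
Let $Q_*,Q_0,Q_1$ be any right-continuous functions of bounded variation that vanish at zero, and define $q_n$ by \eqref{balance}. Starting from zero, define
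\[
dR_n=dQ_n-q_n\,d\Lambda_n,\qquad dA=\frac{dR_*+dR_0}{p_0},\qquad dB=e^{\Lambda_1}(dR_1-dR_*-p_1\,dA).
\]
Then $p_0-q_0=p_0A$ and $p_1-q_1=p_1A+e^{-\Lambda_1}B$. Consequently,
\begin{equation}\label{key}
Q_0+Q_1-(1-S)=SA+e^{-\Lambda_1}B.
\end{equation}
Moreover, for a constant $K$ depending only on the hazards,
\begin{equation}\label{stable}
\|A\|_t+\|B\|_t+\|q-p\|_t\le K\|R\|_t,\qquad t\le\tau.
\end{equation}
\end{lemma}

\begin{proof}
The functions $\Lambda_n$ and $p_n$ are continuous, so the product rule has no jump terms. Since $dq_0=-q_0\,d(\Lambda_*+\Lambda_0)-dR_*-dR_0$, it gives $d(q_0/p_0)=-dA$. Thus $q_0=p_0(1-A)$. Since $dp_1=p_0\,d\Lambda_*-p_1\,d\Lambda_1$ and $dq_1=q_0\,d\Lambda_*-q_1\,d\Lambda_1+dR_*-dR_1$, it also gives
\[
d\big[e^{\Lambda_1}\{p_1(1-A)-q_1\}\big]=e^{\Lambda_1}\{p_0(1-A)-q_0\}\,d\Lambda_*+dB=dB.
\]
This proves the two equalities, and their sum is \eqref{key}. Finally, $A$ and $B$ are integrals of fixed continuous functions of bounded variation against the $R_n$, so integration by parts gives \eqref{stable}.
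\end{proof}

\section{Discussion}

The proof is short because \eqref{key} is exact and its coefficients are deterministic. The exponentials in the estimator are never linearized about their limits, and no double integral is rearranged. The weights $H_n$ are read off from $dA$ and $dB$. Since $A$ and $B$ each have one time argument, convergence of the whole curve takes no more work than convergence at a point. Identification does not use Markovness. This agrees with what is known about state occupation probabilities in a single population (Datta and Satten, 2001; Overgaard, 2019).

The error of $\hL_1$ is linearized only after multiplication by $p_1$, which matters in ordinary examples. In the simulations of DWZ, all hazard rates are proportional to time. Then $y_1(s)$ and $p_1(s)$ are both of order $s^2$ near zero, so $\int_0 d\Lambda_1/y_1$ diverges while the integral in \eqref{finite} converges there. The usual limit theorem for $\hL_1$, which a functional delta method would take as input, is unavailable in that setting. A similar difficulty is familiar from left truncation (Stute and Wang, 2008).

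For Decomposition 1, DWZ treat the martingale term and the prevalence term in \eqref{linprev} as independent. Their limits are independent when $z_1\ne z_2$, since the summands are centred and are supported on different arms. When $z_1=z_2$, however, $\widehat L$ is the ordinary Nelson--Aalen estimator for death. Its asymptotic variance is $\int dL/(y_0+y_1)=\sum_j\int (w_j^2/y_j)\,d\Lambda_j$, which is the variance of the martingale term alone. The covariance between the two terms must therefore be kept, and Theorem \ref{prev} does not assert independence. Theorem \ref{haz} is unaffected.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aalen, O. O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. \emph{Scandinavian Journal of Statistics}, 5:141--150.

Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer, New York.

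Breum, M. S., Munch, A., Gerds, T. A., and Martinussen, T. (2024). Estimation of separable direct and indirect effects in a continuous-time illness-death model. \emph{Lifetime Data Analysis}, 30:143--180.

Datta, S. and Satten, G. A. (2001). Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statistics \& Probability Letters}, 55:403--411.

Deng, Y., Wang, Y., Zhan, X., and Zhou, X.-H. (2023). Separable pathway effects of semi-competing risks using multi-state models. arXiv:2306.15947.

Deng, Y., Wang, Y., and Zhou, X.-H. (2023). Direct and indirect treatment effects in the presence of semi-competing risks. arXiv:2309.01721.

Deng, Y., Wei, H., Zeng, D., Song, R., and Zhou, X.-H. (2026). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

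Fine, J. P., Jiang, H., and Chappell, R. (2001). On semi-competing risks data. \emph{Biometrika}, 88:907--919.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics}, 18:1501--1555.

Huang, Y.-T. (2021). Causal mediation of semicompeting risks. \emph{Biometrics}, 77:1143--1154.

Mao, L. (2026). Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Overgaard, M. (2019). State occupation probabilities in non-Markov models. arXiv:1905.13499.

Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. \emph{Bernoulli}, 14:604--622.

\endgroup

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{na}}\label{pna}

Put $r=\min\{1,1/(my)\}$, which tends to zero $d\Lambda$-almost everywhere. The identity $\binom mk/(k+1)=\binom{m+1}{k+1}/(m+1)$, used once and then twice, gives the standard binomial bounds
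\[
E\frac1{\bY+1}\le r,\qquad E\frac1{(\bY+1)(\bY+2)}\le\frac1{(my)^2}.
\]
The condition on $\theta$ implies, also when $\bY=0$, that
\[
0\le1-\theta\bY\le\frac1{\bY+1},\qquad \theta^2\bY\le\frac1{\bY+1}\Big[1+\min\Big\{1,\frac3{\bY+2}\Big\}\Big].
\]
Hence $E(1-\theta\bY)\le r$, $E(\theta^2\bY)\le2r$ and $mE(\theta^2\bY)\le(1+3r)/y$. Now use the decomposition
\[
dD=\theta\,d\bM-(1-\theta\bY)\,d\Lambda .
\]

(a) By Doob's $L^2$ inequality, we may take $\varepsilon_m=2(2\int_0^\tau r\,d\Lambda)^{1/2}+\int_0^\tau r\,d\Lambda$.

(b) Let $\delta_m=\int_0^\tau(h^2r/y)\,d\Lambda$, which tends to zero by dominated convergence. Since $mr^2\le r/y$, the Cauchy--Schwarz inequality bounds the expected norm of the drift by $\sqrt m\int_0^\tau|h|r\,d\Lambda\le\{\Lambda(\tau)\delta_m\}^{1/2}$. For the martingale part,
\[
E\Big[\bY\Big(\sqrt m\,\theta-\frac1{\sqrt m\,y}\Big)^2\Big]=mE(\theta^2\bY)-\frac1y+\frac{2E(1-\theta\bY)}y\le\frac{5r}y .
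\]
Doob's inequality then gives
\begin{equation}\label{swap}
E\Big\|\sqrt m\int_0^\cdot h\theta\,d\bM-\int_0^\cdot h\,dG\Big\|\le2(5\delta_m)^{1/2}.
\end{equation}

(c) We use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). Suppose the predictable covariations of square-integrable martingales starting at zero converge pointwise in probability to continuous deterministic functions. Suppose also that, for each $\eta>0$, the predictable variation due to jumps larger than $\eta$ tends to zero in probability. The theorem says that the martingales then converge jointly to a continuous Gaussian martingale with those covariances.

Here the covariations for different $(n,z)$ vanish. For the same $(n,z)$ and integrands $h,h'$, the covariation $\int hh'\bY/(my^2)\,d\Lambda$ tends to $\int(hh'/y)\,d\Lambda$ by the law of large numbers. The variation due to large jumps has mean $\int(h^2/y)I\{|h|>\eta\sqrt m\,y\}\,d\Lambda$, which tends to zero. \qed

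\section{Proof of Theorem \ref{prev}}

\subsection{Identification}

Assumptions 2--5 and 7 give $q_j=w_j(1-F)$. By \eqref{death}, $dF=(1-F)\,dL$. Thus $(1-F)e^L$ is constant and equal to one.

\subsection{Estimated counterfactual cumulative incidence and effects}

In arm $z_1$, both $\bY_0/m$ and $(\bY_0+\bY_1)/m$ are empirical survival functions. By Donsker's theorem, their centred versions multiplied by $\sqrt m$ converge weakly in the uniform norm. Since $y_0+y_1$ is bounded away from zero, $X$ converges weakly as well, and uniformly
\[
\sqrt m(\widehat w_1-w_1)=X+o_p(1),\qquad \sqrt m(\widehat w_0-w_0)=-X+o_p(1).
\]
With $D_j=\hL_j-\Lambda_j$,
\[
d(\widehat L-L)=\sum_{j=0,1}\big\{w_j\,dD_j+(\widehat w_j-w_j)\,d\Lambda_j+(\widehat w_j-w_j)\,dD_j\big\}.
\]
The process $\sqrt m(\widehat w_j-w_j)$ is predictable and has norm $O_p(1)$. Truncating it at a large constant and applying Lemma \ref{na}(a) shows that the last term integrates to $o_p(m^{-1/2})$ uniformly. Lemma \ref{na}(b) handles the first term, and differentiating $1-e^{-L}$ gives \eqref{linprev}. Each term in \eqref{linprev} is tight and is a normalized sum of independent, identically distributed, centred, square-integrable processes. The multivariate central limit theorem gives the joint Gaussian limit. \qed

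\section{Proof of Theorem \ref{haz}}\label{main}

\subsection{Identification}

Apply Lemma \ref{id} to the true $Q_n$. Equation \eqref{death} says that $R_0=R_1=0$. In the same way, Assumptions 3, 5 and 8 say that $R_*=0$. Hence \eqref{key} gives $F=Q_0+Q_1=1-S$. Substituting $1-p_0=\int_0^\cdot p_0\,d(\Lambda_*+\Lambda_0)$ gives \eqref{formula}.

\subsection{Estimated counterfactual cumulative incidence}

\emph{The estimator has the form required by Lemma \ref{id}.} Put $d\tL_n=(1-e^{-1/\bY_n})\,d\bN_n$ and $D_n=\tL_n-\Lambda_n$. Lemma \ref{na} applies to $D_n$, since $u/(1+u)\le1-e^{-u}\le u$ for $u\ge0$. Define step functions recursively by
\[
\widehat Q_n(0)=0,\qquad d\widehat Q_n(s)=\widehat q_n(s^-)\,d\tL_n(s),
\]
where $\widehat q$ is obtained from $\widehat Q$ by \eqref{balance}. Almost surely no two observed transitions coincide, and a transition of type $n$ multiplies $\widehat q_n$ by $e^{-1/\bY_n}$. Therefore
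\[
\widehat q_0=\widehat p_0,\qquad \widehat q_1(t)=\int_0^t e^{\hL_1(s)-\hL_1(t)}\,\widehat p_0(s^-)\,d\tL_*(s).
\]
Both expressions in \eqref{est} thus become $\widehat Q_0+\widehat Q_1$ when the integrators $d\hL_*,d\hL_0$ are replaced by $d\tL_*,d\tL_0$. The integrands lie in $[0,1]$, there are at most $m$ jumps, and each jump changes by at most $\{\min_z\bY_0(\tau;z)\}^{-2}=O_p(m^{-2})$. Hence
\begin{equation}\label{close}
\|\widehat F_{\rm haz}-\widehat Q_0-\widehat Q_1\|=O_p(m^{-1}).
\end{equation}

\emph{Its residuals are asymptotically martingales.} Let $R,A,B$ now belong to $\widehat Q$, and put $x=\sqrt m(\widehat q-p)$. Since $dR_n(s)=\widehat q_n(s^-)\,dD_n(s)$,
\begin{equation}\label{res}
\sqrt m\,R_n(t)=\sqrt m\int_0^t p_n\,dD_n+\int_0^t x_n(s^-)\,dD_n(s).
\end{equation}
By \eqref{finite} and the lower bound on $y_0$, Lemma \ref{na}(b) and (c) apply with $h=p_n$. So the first term is $\int_0^tp_n\,dG_n+o_p(1)$ uniformly, and its norm is $O_p(1)$.

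For the second term, take a common $\varepsilon_m$ for the three hazards and choose $a_m\to\infty$ with $a_m\varepsilon_m\to0$. Define the stopping time
\[
\rho=\inf\{t\le\tau:|x(t)|\ge a_m\},\qquad \inf\emptyset=\infty .
\]
The process $x_n(s^-)I\{s\le\rho\}$ is predictable and bounded by $a_m$. By Lemma \ref{na}(a), the second term in \eqref{res} has expected norm at most $a_m\varepsilon_m$ on $[0,\rho\wedge\tau]$. Then \eqref{stable} gives $\|x\|_{\rho\wedge\tau}\le K\sqrt m\|R\|_{\rho\wedge\tau}=O_p(1)$. On the event $\rho\le\tau$, right-continuity gives $|x(\rho)|\ge a_m$, so this event has probability tending to zero. Consequently, uniformly on all of $[0,\tau]$,
\[
\sqrt m\,R_n(t)=\int_0^t p_n\,dG_n+o_p(1).
\]

\emph{The identity gives the limit.} By \eqref{stable}, the linear map $R\mapsto(A,B)$ preserves uniform $o_p(1)$ terms. Substituting $p_n\,dG_n$ for $\sqrt m\,dR_n$ in its definition, we obtain
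\begin{align*}
\sqrt m\,A(t)&=G_*(t)+G_0(t)+o_p(1),\\
\sqrt m\,B(t)&=\int_0^t e^{\Lambda_1}(p_1\,dG_1-S\,dG_*-p_1\,dG_0)+o_p(1).
\end{align*}
By \eqref{key} and \eqref{close}, $\widehat F_{\rm haz}-F=SA+e^{-\Lambda_1}B+O_p(m^{-1})$, which is \eqref{lin}. Lemma \ref{na}(c) gives the joint Gaussian limit of $\sqrt m(A,B)$ over the worlds in question. Multiplying by the continuous functions $S$ and $e^{-\Lambda_1}$ gives the asserted weak convergence, and orthogonality gives \eqref{var}.

DWZ write the expansion with $\sqrt m\,d\bM_n/\bY_n$ in place of $dG_n$. The two forms agree up to a uniform $o_p(1)$, by \eqref{swap} with $\theta=I\{\bY>0\}/\bY$ applied to the last display.

\subsection{Estimated natural direct and indirect effects}

Condition \eqref{finite} holds automatically in worlds $(0,0)$ and $(1,1)$, and by hypothesis in world $(0,1)$. Both limits follow by subtracting the jointly convergent expansions \eqref{lin}. Write $H_n^{z_1z_2}$ for $H_n(\cdot,t)$ in world $(z_1,z_2)$, and put $V_{n,z}(h)=\int_0^t h(s)^2\,d\Lambda_n(s;z)/y_n(s;z)$. Collecting the coefficient of each $dG_n(\cdot\,;z)$ leaves five orthogonal terms for the direct effect and four for the indirect effect:
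\begin{align}
\sigma^2_{\rm DE}(t)&=V_{*,0}(H_*^{01}-H_*^{00})+\sum_{j=0,1}\big\{V_{j,1}(H_j^{01})+V_{j,0}(H_j^{00})\big\},\label{de}\\
\sigma^2_{\rm IE}(t)&=V_{*,1}(H_*^{11})+V_{*,0}(H_*^{01})+\sum_{j=0,1}V_{j,1}(H_j^{11}-H_j^{01}).\label{ie}
\end{align}
These are the terms in Appendices B.3 and B.4 of DWZ. \qed

\section{The role of Assumption 6}\label{ex}

Let $Z$ and $\xi$ be Bernoulli$(1/2)$, $U$ uniform on $(0,1)$ and $W$ standard exponential, all independent. Take $t^*=2$ and no censoring. Under treatment $z_1$, illness occurs at time $U$ if $\xi=z_1$, and otherwise never. Nobody dies in state 0. In a first model, everyone in state 1 dies at time $1+W$. In a second model, this happens under treatment $z_2$ only if $\xi=z_2$, and the others survive.

Assumptions 2--5 hold in both models. Assumption 1 holds because the hazard of death does not depend on $U$. Assumption 8 holds because all illnesses occur before time 1 and all deaths after it. The models produce identical observed data, since every factually ill individual has $\xi=Z$. Yet for $t>1$, $F(t;0,1)$ equals $(1-e^{1-t})/2$ in the first model and zero in the second. Assumptions 1--5 and 8 alone therefore do not identify $F$.

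\end{document}
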